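# When Early-Time Training Meets Arbitrary Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Source-free domain adaptation (SFDA) trains on pseudo-labels whose errors are systematic. Yi et al. (2023) argued that the early-time training phenomenon (ETP) survives such noise: on a Gaussian mixture, an early iterate of gradient descent predicts the true labels of mislabeled samples. Their theorem treats one flipping rule, a small variance $\sigma^2$ and infinitely many samples. In this paper, we determine when ETP holds for *every* label noise of rate $\epsilon$, including noise chosen after seeing the data. For large samples, we find the exact worst-case error of optimally stopped gradient descent at every $\sigma$ below the breakdown point. At a fixed noise rate, the error on mislabeled samples has the optimal exponent $1/(2\sigma^2)$, in place of $(1-2\epsilon)^2/(800\sigma^2)$. For $n$ samples in dimension $d$ and small $\sigma$, we prove ETP whenever
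$$1-2\epsilon>2\sigma\varphi(\Phi^{-1}(\epsilon))+\sigma^2d/n$$
holds with a constant factor to spare, and we show that neither term can be reduced. We also determine how long ETP lasts, and we correct the earlier theorem, which fails in part of its stated range.

## 1 Introduction

A classifier usually loses accuracy when it is moved to a new domain. SFDA tries to recover that accuracy from the source model and unlabeled target data alone. Widely used methods train on the predictions of the source model, often after refining them by clustering or by neighbors (Liang et al., 2020; Yang et al., 2021). These labels can be wrong on entire regions of the input space.

Yi et al. (2023) call such noise *unbounded* and propose to handle it through ETP, the tendency of gradient descent to predict true labels before it memorizes wrong ones. Their main result, Theorem 4.1 of their paper, considers labels that are flipped when the true margin is below a threshold. This rule is symmetric about the optimal direction, so it never pulls the classifier away from that direction. The errors of a source model need not have this symmetry, and refined pseudo-labels are not even independent across samples.

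In this paper, we keep their data model and algorithm and assume nothing about the noise except its rate. The labels enter the logistic gradient through a single vector, whose possible values fill a ball. We analyze gradient descent uniformly over this ball. We then account for the influence of each sample on its own prediction, which matters in high dimension.

Our contributions are the following. (1) We prove an ETP bound for every noise and every iteration, and we show that no stopping time has a better worst case. (2) For labels from a linear source model, we prove both early correction and later memorization, which identifies the duration of ETP. (3) We give a finite-sample bound, a sharp threshold, and the exact first-step error in high dimension. (4) We compute the accuracy under the rule of Yi et al., which corrects their statement.

## 2 Related Work

**Source-free domain adaptation.** The closest work is Yi et al. (2023), which we discuss in Section 5. For the same mixture, Oymak and Gulcu (2020) compute the test performance of the averaging estimator under a linear pseudo-labeler. That estimator is our first iterate, and Theorem 4.5(a) is a training-set counterpart of their formula for general labelers. Frei et al. (2022) analyze self-training with labels that are recomputed at each step. Yao et al. (2026) show, in a spiked single-index model, that a pre-trained student can surpass its teacher at an intermediate time.

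**Learning with label noise.** ETP was observed by Arpit et al. (2017) and proved for linear models with random flips by Liu et al. (2020). Random flips are also the setting of results on retraining (Das et al., 2024), feature learning (Han et al., 2025) and minimax early stopping (Buna et al., 2026). For adversarial labels, Li et al. (2020) prove that early stopping is robust on tightly clustered data. Talwar (2020) and Shen (2024) show that surrogate loss minimization tolerates a small constant noise rate under margin conditions. These results cover other models, or wider classes of distributions, but do not locate the breakdown point or the worst-case error.

We use several known ideas. The reduction of the labels to one vector is the loss factorization of Patrini et al. (2016), and van Rooyen et al. (2015) study the robustness of the resulting mean classifier. Half-spaces are classically known to maximize the Gaussian barycenter (see Barchiesi et al., 2017). Talwar (2020) also controls adversarial labels through sums over subsets. Our order-preservation argument follows the theory of monotone systems (Smith, 1995).

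## 3 Arbitrary Label Noise in SFDA

Let $(x_i,y_i)_{i\le n}$ be independent, with $y_i$ uniform on $\{\pm1\}$, $x_i\sim\mathcal N(y_i\mu,\sigma^2I_d)$ and $\|\mu\|=1$. The observed labels are $\tilde y_i\in\{\pm1\}$. We write
$$u_i=y_ix_i=\mu+\sigma z_i,\qquad s_i=y_i\tilde y_i,\qquad B=\{i:s_i=-1\},$$
so the $z_i$ are standard Gaussian and $B$ is the mislabeled set.

**Label noise from a fixed rule.** A *noise rule* flips each label independently with probability $\pi(x,y)$, for any measurable $\pi$ with values in $[0,1]$. Its rate is $\epsilon=\mathbb E\pi$. This covers every source model $f_S$, through $\pi=\mathbb 1\{f_S(x)\ne y\}$. The rule of Yi et al. is $\pi=\mathbb 1\{y\mu^\top x\le r\}$.

**Adaptive label noise.** More generally, $B$ may be any function of the whole sample and of extra randomness. This covers pseudo-labels refined on the target data before training.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $0<\epsilon<1/2$, put
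$$m=1-2\epsilon,\qquad q=\Phi^{-1}(1-\epsilon),\qquad \rho=\frac{2\varphi(q)}{m},\qquad \lambda=\frac{\sigma^2d}{n}.$$
Let $b_n=\frac1n\sum_i\tilde y_ix_i$, and for a noise rule let $b=\mathbb E[\tilde yx]$.

**Lemma 3.1.** *Fix $\sigma$ and $\epsilon$, and let $\mathcal K$ be the closed ball with center $m\mu$ and radius $2\sigma\varphi(q)$. The vectors $b$ of the noise rules of rate $\epsilon$ are exactly the points of $\mathcal K$. For a unit vector $e$, flipping on $\{e^\top z>q\}$ gives $b=m\mu-2\sigma\varphi(q)e$. For adaptive noise with $|B|/n\to\epsilon$ and $d=o(n)$, we have $\operatorname{dist}(b_n,\mathcal K)\to0$.*

Limits of random quantities are in probability throughout. The proof is in Appendix A.

## 4 Learning with Arbitrary Label Noise

We run gradient descent with step size $\eta$ on
$$\mathcal L_n(\theta)=\frac1n\sum_i\log\big(1+e^{-\tilde y_i\theta^\top x_i}\big).$$
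As in the proof of Yi et al., $\theta_0=0$ unless stated otherwise. With $h=\eta/2$ and $\psi(x)=\tanh(x/2)$, the update is
$$\theta_{t+1}=\theta_t+h\big(b_n-G_n(\theta_t)\big),\qquad G_n(\theta)=\frac1n\sum_iu_i\psi(\theta^\top u_i).\tag{1}$$
The map $G_n$ does not involve the noisy labels.

Let $\kappa(B;\theta)$ be the fraction of $i\in B$ with $\theta^\top u_i>0$, which is the accuracy on mislabeled samples. Let $\operatorname{err}(\theta)$ be the fraction of all $i\le n$ with $\theta^\top u_i\le0$. Then
$$\tfrac{|B|}{n}\big(1-\kappa(B;\theta)\big)\le\operatorname{err}(\theta).\tag{2}$$
For $\sigma\rho<1$, define
$$\Lambda_t=1+\frac{\eta(1+\sigma^2)(t-1)}4,\qquad g_t(\sigma)=\sqrt{\frac{\sigma^{-2}-\rho^2}{1+(\Lambda_t^2-1)\sigma^2\rho^2}}.$$
In particular, $g_1=\sqrt{\sigma^{-2}-\rho^2}$.

**Theorem 4.1.** *Fix $\sigma>0$, $\epsilon\in(0,1/2)$ and $0<\eta\le2/(1+\sigma^2)$, and let $n\to\infty$.*

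*(a) Let $\sigma\rho<1$ and $d=o(n)$. For every adaptive noise with $|B|/n\to\epsilon$ and every fixed $t\ge1$,*
$$\operatorname{err}(\theta_t)\le\Phi(-g_t)+o_P(1),\qquad \kappa(B;\theta_t)\ge1-\frac{\Phi(-g_t)}{\epsilon}-o_P(1).$$

*In the remaining parts, $d\ge2$ is fixed.*

*(b) If $\sigma\rho<1$, some noise rule of rate $\epsilon$ has $\inf_{t\ge1}\operatorname{err}(\theta_t)\to\Phi(-g_1)$.*

*(c) For all small enough $\sigma$, some noise rule of rate $\epsilon$ has $\sup_{t\ge1}\kappa(B;\theta_t)\to1-K_\sigma\Phi(-g_1)/\epsilon$, where $K_\sigma\to1$ as $\sigma\to0$.*

*(d) If $\sigma\rho>1$, some noise rule of rate $\epsilon$ has $\sup_{t\ge1}\kappa(B;\theta_t)\to0$.*

Appendix B contains the proof. The stopping time $T=1$ is optimal in the worst case, even against stopping rules that know the true labels. Early stopping strictly improves on every labeler of error rate $\epsilon$ when $\sigma^{-2}>q^2+\rho^2$, and fails to do so when $\sigma^{-2}<q^2+\rho^2$. As $\sigma\to0$, we have $\Phi(-g_1)\sim e^{\rho^2/2}\Phi(-1/\sigma)$. Thus the worst noise of any fixed rate below $1/2$ costs only a constant factor over the Bayes error.

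**Duration of ETP.** For fixed $\epsilon$ and small $\sigma$, part (a) gives accuracy near one as long as $\eta t=o(\sigma^{-2})$. The next theorem shows that this range is optimal. It also allows initialization at the source model, as is usual in SFDA.

**Theorem 4.2.** *Fix $d\ge2$, $\sigma>0$ and $0<\eta\le2/(1+\sigma^2)$. Let $\tilde y=\operatorname{sign}(w^\top x)$ for a unit vector $w$ with $w^\top\mu=\sigma q\in(0,1)$, so that the noise rate is $\epsilon$. Let $\theta_0=Rw$ with $R\ge0$. For each $t\ge1$, $\operatorname{err}(\theta_t)$ converges as $n\to\infty$ to a number strictly below $\epsilon$. Moreover, $\kappa(B;\theta_t)$ converges to a number $\kappa_t$ with*
$$1-\frac1\epsilon\,\Phi\!\left(-\frac{1/\sigma}{\sqrt{1+\Lambda_t^2\big(\sigma\rho+\frac{2R}{m\eta t}\big)^2}}\right)\le\kappa_t\le\frac{2}{\epsilon\,(\sigma^2\eta t)^{1/3}}.$$

The proof is in Appendix C. For fixed $R,\eta,\epsilon$ and small $\sigma$, almost all errors of the source model are corrected for $1\le t\ll\sigma^{-2}$. Almost all are memorized for $t\gg\sigma^{-2}$.

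**Finite samples and high dimension.** Whenever we range over all sets $B$ of size $\epsilon n$, we take $\epsilon n$ to be an integer. The iterates depend on $B$. The direction of $\theta_1=hb_n$ does not depend on $\eta$.

**Theorem 4.3.** *Let $d\ge2$, $\zeta\ge1$ and $0<\delta<1$. Put $b_*=m-2\sigma\varphi(q)-\sigma\sqrt{2\zeta/n}$, and assume $\Gamma:=b_*-\lambda>0$. With probability at least $1-6e^{-\zeta}$, simultaneously for all $B$ of size $\epsilon n$,*
$$\epsilon\big(1-\kappa(B;\theta_1)\big)\le\operatorname{err}(\theta_1)\le\max\left\{\frac\zeta n,\ \exp\Big(2-\frac{(1-\delta)^2\Gamma^2}{2\sigma^2(b_*+7\sigma)^2}\Big),\ \frac{49\,\sigma^4d}{\delta^2\Gamma^2n}\right\}.\tag{3}$$

In $\Gamma$, the term $m$ is the excess of correct labels over wrong ones. The term $2\sigma\varphi(q)$ is the loss from flipping the samples of largest margin. The term $\lambda$ is the pull of a wrong label on its own prediction. Their balance gives a sharp threshold.

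**Theorem 4.4.** *Let $n\to\infty$ and $\sigma\to0$. Let $d\ge2$ and $\epsilon\in[\epsilon_0,1/2)$ vary with $n$, where $\epsilon_0>0$ is fixed. Put $\Psi=(2\sigma\varphi(q)+\lambda)/m$.*

*(a) If $\limsup\Psi<1$, then $\min_{|B|=\epsilon n}\kappa(B;\theta_1)\to1$.*

*(b) Let $\liminf\Psi>1$, $d/n\to\infty$ and $0<\eta\le2/(1+\lambda)$. If $B$ consists of the $\epsilon n$ samples with largest $\mu^\top u_i$, then $\sup_{t\ge1}\kappa(B;\theta_t)\to0$.*

When $\epsilon$ stays away from $1/2$, the condition $d/n\to\infty$ follows from $\liminf\Psi>1$. In that case, the worst-case accuracy at the best stopping time jumps from zero to one at $n=\sigma^2d/(1-2\epsilon)$.

The last term of (3) is only polynomial in $\sigma$. We show that it is unnecessary for fixed rules and necessary for adaptive noise.

**Theorem 4.5.** *Fix $\epsilon\in(0,1/2)$ and let $n\to\infty$.*

*(a) Fix $\sigma$ and let $d/n\to\gamma\in(0,\infty)$. For any noise rules of rate $\epsilon$, with $N$ an independent standard normal variable,*
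$$\kappa(B;\theta_1)=\Pr\big[b^\top u+\sigma\sqrt\lambda\,N>\lambda\mid s=-1\big]+o_P(1).$$
*If $\Theta:=\sigma^{-2}-\rho^2-(1+2m)\gamma/m^2>0$, this is at least $1-\Phi(-\sqrt\Theta)/\epsilon-o_P(1)$.*

*(b) Let $\sigma\to0$, $\sigma^4d\to\infty$, $\liminf d/n>0$ and $\limsup\lambda<m$. Then*
$$\max_{|B|=\epsilon n}\big(1-\kappa(B;\theta_1)\big)=(1+o_P(1))\,\frac{4\varphi(q)^2\sigma^4d}{\epsilon n\,(m-\lambda)^2}.$$

Theorems 4.3–4.5 are proved in Appendices D–F.

## 5 Discussion on the Existing ETP Bound

For the rule $\pi=\mathbb 1\{y\mu^\top x\le r\}$ with $r<1$, small $\sigma$ and $n\to\infty$, Yi et al. state that some iterate satisfies
$$\kappa(B;\theta_T)\ge1-e^{-g(\sigma)^2/200},\qquad g(\sigma)=\frac{m+2\sigma\varphi(q)}{2\sigma(1+2\sigma)}.\tag{4}$$
We have rewritten their function $g$ using $q=(1-r)/\sigma$. The table evaluates both lower bounds at $\sigma=0.25$, setting aside the unspecified smallness condition on $\sigma$ in (4).

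| Noise rate $\epsilon$ | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|
| Eq. (4), one rule | 0.007 | 0.005 | 0.003 | 0.001 |
| Theorem 4.1 at $t=1$, every noise | 0.9996 | 0.9997 | 0.9994 | 0.62 |

For their rule, the accuracy can be computed exactly (Appendix B).

**Proposition 5.1.** *Fix $d$, $\sigma>0$, $0<\eta\le2/(1+\sigma^2)$ and $r<1$ with $r\ne0$. Under this rule, uniformly in $t\ge1$,*
$$\kappa(B;\theta_t)\to\left(1-\frac{\Phi(-1/\sigma)}{\Phi(-(1-r)/\sigma)}\right)_+.$$

So (4) does not hold in its full stated range. For $r<0$, the limiting accuracy is zero at all times. For $0<r<1$, the true error exponent is $r(2-r)/(2\sigma^2)$, whereas (4) asserts $1/(800\sigma^2)$. This is too large when $r(2-r)<1/400$. The discrepancy arises in the last step of their proof, which evaluates the accuracy without conditioning on the sample being mislabeled. For every fixed $r\in(0,1)$, Theorem 4.1(a) at $t=1$ gives the true error up to a factor $1+o(1)$ as $\sigma\to0$, since then $\rho\to0$.

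## 6 Conclusion

We have extended ETP on a two-component Gaussian mixture from one flipping rule to arbitrary label noise, and determined its worst-case error, duration and sample threshold. The converse results concern plain gradient descent with the stated step sizes, and do not restrict other algorithms. Theorem 4.4(b) leaves open the case in which $d/n$ stays bounded while $\epsilon\to1/2$. The rate in Theorem 4.5(b) is proved for the first iterate only.

## References

- D. Arpit et al. A closer look at memorization in deep networks. ICML, 2017.
- M. Barchiesi, A. Brancolini, V. Julin. Sharp dimension free quantitative estimates for the Gaussian isoperimetric inequality. Ann. Probab. 45, 2017.
- A. Buna, S. X. Liu, P. Rebeschini. Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250, 2026.
- R. Das et al. Retraining with predicted hard labels provably increases model accuracy. arXiv:2406.11206, 2024.
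- S. Frei, D. Zou, Z. Chen, Q. Gu. Self-training converts weak learners to strong learners in mixture models. AISTATS, 2022.
- A. Han et al. On the role of label noise in the feature learning process. arXiv:2505.18909, 2025.
- M. Li, M. Soltanolkotabi, S. Oymak. Gradient descent with early stopping is provably robust to label noise for overparameterized neural networks. AISTATS, 2020.
- J. Liang, D. Hu, J. Feng. Do we really need to access the source data? ICML, 2020.
- S. Liu, J. Niles-Weed, N. Razavian, C. Fernandez-Granda. Early-learning regularization prevents memorization of noisy labels. NeurIPS, 2020.
- Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- S. Oymak, T. C. Gulcu. Statistical and algorithmic insights for semi-supervised learning with self-training. arXiv:2006.11006, 2020.
- G. Patrini, F. Nielsen, R. Nock, M. Carioni. Loss factorization, weakly supervised learning and label noise robustness. ICML, 2016.
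- J. Shen. Efficient PAC learning of halfspaces with constant malicious noise rate. arXiv:2410.01186, 2024.
- H. L. Smith. *Monotone Dynamical Systems*. AMS, 1995.
- K. Talwar. On the error resistance of hinge loss minimization. arXiv:2012.00989, 2020.
- B. van Rooyen, A. K. Menon, R. C. Williamson. Learning with symmetric label noise: the importance of being unhinged. NeurIPS, 2015.
- M. J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.
- S. Yang et al. Exploiting the intrinsic neighborhood structure for source-free domain adaptation. NeurIPS, 2021.
- W. Yao et al. On the blessing of pre-training in weak-to-strong generalization. arXiv:2605.05710, 2026.
- L. Yi, G. Xu, P. Xu, J. Li, R. Pu, C. Ling, A. I. McLeod, B. Wang. When source-free domain adaptation meets learning with noisy labels. ICLR, 2023. arXiv:2301.13381.

## A Background and Proof for Lemma 3.1

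We use the following standard facts. For (F1)–(F3) see Wainwright (2019), and for (F4) see Nesterov (2018).

**(F1)** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Lx$ with probability at most $e^{-x^2/2}$.

**(F2)** For $d'\ge n$, the singular values of an $n\times d'$ standard Gaussian matrix lie within $2\sqrt n$ of $\sqrt{d'}$ with probability at least $1-2e^{-n/2}$.

**(F3)** Empirical means converge uniformly at rate $O_P(\sqrt{d/n})$ over indicator classes of VC dimension $O(d)$. The same holds over the functions $F(e^\top z)$ or $F(e^\top u)$ with $\|e\|=1$, for a fixed Lipschitz $F$ and fixed $\sigma$.

**(F4)** Let $\mathcal L$ be convex with a $(1/\eta)$-Lipschitz gradient. Then the gradient step is nonexpansive and does not increase $\mathcal L$, and $\mathcal L(\theta_t)\le\mathcal L(\theta)+\|\theta-\theta_0\|^2/(2\eta t)$ for every $\theta$.

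**(F5)** The largest $\epsilon n$ of $n$ independent standard normals $N_i$ sum to $n\varphi(q)+o_P(n)$, uniformly in $\epsilon$. Indeed, the sum equals $\min_c\{c\epsilon n+\sum_i(N_i-c)_+\}$, and the empirical law converges in Wasserstein-1 distance.

*Proof of Lemma 3.1.* We have $b=m\mu-2\sigma\mathbb E[\pi z]$. For every unit vector $e$,
$$\mathbb E[\pi\,e^\top z]\le q\epsilon+\mathbb E(e^\top z-q)_+=\varphi(q).\tag{5}$$
Hence $b\in\mathcal K$. The rule $\pi=\mathbb 1\{e^\top z>q\}$ has rate $\epsilon$ and $\mathbb E[\pi z]=\varphi(q)e$. Convex combinations of these rules fill $\mathcal K$.

For adaptive noise,
$$b_n=\Big(1-\frac{2|B|}n\Big)\mu+\frac\sigma n\sum_iz_i-\frac{2\sigma}n\sum_{i\in B}z_i.$$
The middle term has norm $O_P(\sqrt{d/n})$. For the last term,
$$\frac1n\sum_{i\in B}e^\top z_i\le q\frac{|B|}n+\frac1n\sum_i(e^\top z_i-q)_+.$$
By (F3), the right side tends to $\varphi(q)$ uniformly in $e$. ∎

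## B Proofs for Theorem 4.1 and Proposition 5.1

Let $G=\mathbb EG_n$ and $\mathcal T(\theta)=\theta+h(b-G(\theta))$. The population iterates are $\bar\theta_{t+1}=\mathcal T(\bar\theta_t)$, and $\vartheta_t$ is the angle between $\bar\theta_t$ and $\mu$. Write $b=b_\parallel\mu+b_\perp\nu$, where $\nu\perp\mu$ is a unit vector and $b_\perp\ge0$. We identify $a\mu+c\nu$ with $(a,c)$ and let $Q=\{a,c\ge0\}$. The step size condition reads $h(1+\sigma^2)\le1$.

**Lemma B.1.** *Let $b_\parallel>0$.*

*(i) If $\bar\theta_0\in Q$, then for $t\ge1$ we have $\bar\theta_t=(a_t,c_t)\in Q$, with $a_t\ge hb_\parallel t/\Lambda_t$ and $c_t\le c_0+hb_\perp t$.*

*(ii) If $\bar\theta_0=0$, then $\vartheta_t$ is nondecreasing for $t\ge1$.*

*Proof.* Gaussian integration by parts gives
$$G(\theta)=A(\theta)\mu+\sigma^2D(\theta)\theta,\qquad A=\mathbb E\psi(\theta^\top u),\quad D=\mathbb E\psi'(\theta^\top u)\in(0,\tfrac12].\tag{6}$$
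So the iterates stay in the plane of $\mu$ and $\nu$. If $X$ is Gaussian with nonnegative mean and density $p$, and $F$ is odd, then
$$\mathbb EF(X)=\int_0^\infty F(x)\big(p(x)-p(-x)\big)\,dx,\qquad p(x)-p(-x)\ge0\ \text{ for }x\ge0.\tag{7}$$

Let $v=\mu^\top u$ and $k_c(x)=\mathbb E\psi'(x+\sigma cN)$, with $N$ standard normal. As a convolution of even log-concave functions, $k_c$ is even and nonincreasing in $|x|$. Also $0\le k_c\le1/2$. Since $D=\mathbb Ek_c(av)$ and $\partial_aA=\mathbb E[vk_c(av)]$, (7) gives
$$\partial_aD\le0\ \text{ on }Q,\qquad 0\le\partial_aA\le\tfrac12.\tag{8}$$
It also shows that, for $\theta\in Q$, the function $x\mapsto A(x\theta)$ is nonnegative and nondecreasing on $x\ge0$.

(i) Put $\ell=(1+\sigma^2)/2$. The Jacobian $\nabla G=\mathbb E[uu^\top\psi'(\theta^\top u)]$ is symmetric and lies between $0$ and $\ell I$. Its off-diagonal entry is $\sigma^2c\,\partial_aD$, which is nonpositive on $Q$. Thus all entries of $\nabla\mathcal T$ are nonnegative on $Q$, and $\mathcal T$ preserves the coordinatewise order there. Since $\mathcal T(0)=hb\in Q$, it maps $Q$ to itself.

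By (6), $c_{t+1}\le c_t+hb_\perp$. The first coordinate of $G$ vanishes at $a=0$, so it is at most $\ell a$ on $Q$. Hence $a_{t+1}\ge(1-h\ell)a_t+hb_\parallel$, and
$$a_t\ge\frac{b_\parallel}{\ell}\big(1-(1-h\ell)^t\big)\ge\frac{hb_\parallel t}{1+(t-1)h\ell}=\frac{hb_\parallel t}{\Lambda_t}.$$
The second inequality is equivalent to $(1-x)^{t-1}(1+(t-1)x)\le1$ at $x=h\ell$.

(ii) If $b_\perp=0$, every angle is zero. Otherwise write $\bar\theta_t=P_t(b-\beta_t\mu)$, where $P_t=c_t/b_\perp$, $P_1=h$ and $\beta_1=0$. Order preservation and $\bar\theta_1\ge\bar\theta_0$ show that $P_t$ is nondecreasing. Put $W_t=A(\bar\theta_t)-\beta_t$. From (6),
$$P_{t+1}=\big(1-h\sigma^2D(\bar\theta_t)\big)P_t+h,\qquad \bar\theta_{t+1}=\frac{P_{t+1}}{P_t}\bar\theta_t-hW_t\mu,\qquad \beta_{t+1}=\beta_t+\frac{hW_t}{P_{t+1}}.$$
We have $W_1\ge0$. Suppose $W_t\ge0$. Radial monotonicity of $A$ and (8) give $A(\bar\theta_{t+1})\ge A(\bar\theta_t)-hW_t/2$, so
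$$W_{t+1}\ge W_t\big(1-h/2-h/P_{t+1}\big).$$
Let $x=h\sigma^2/2\le1/2$. Then $h/2\le1/2-x$, and $h/P_{t+1}\le h/P_2\le1/(2-x)\le1/2+x$. Therefore $W_{t+1}\ge0$. By induction, $\beta_t$ is nondecreasing. So is $\tan\vartheta_t=b_\perp/(b_\parallel-\beta_t)$, whose denominator is positive by (i). ∎

**Lemma B.2.** *Let $d=o(n)$ and $\theta_0=\bar\theta_0$.*

*(i) Uniformly in $\theta\ne0$, $\operatorname{err}(\theta)=\Phi(-\mu^\top\theta/(\sigma\|\theta\|))+o_P(1)$. For a noise rule, also $\kappa(B;\theta)=\Pr[\theta^\top u>0\mid s=-1]+o_P(1)$ uniformly.*

*(ii) If $\|b_n-b\|\to0$, where $b$ may be random, then $\|\theta_t-\bar\theta_t\|\to0$ for each $t$.*

*(iii) Fix $d$ and a noise rule with $\Pr[s\,\theta^\top u<0]>0$ for all $\theta\ne0$. Then $\sup_t\|\theta_t-\bar\theta_t\|\to0$.*

*Proof.* Part (i) is (F3).

For (ii), we first show that $\sup_\theta\|G_n(\theta)-G(\theta)\|\to0$. In $(e^\top u)\psi(\theta^\top u)$, clip the first factor to $[-M,M]$. The error is at most $(|e^\top u|-M)_+$. By (F3), its empirical and population means are uniformly small when $M$ and then $n$ are large.

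The clipped factor equals $M\,\mathbb E_U\operatorname{sign}(e^\top u-U)$ with $U$ uniform on $[-M,M]$. Also $\psi(x)=\mathbb E_V\operatorname{sign}(x-V)$ with $V$ standard logistic. Products of two affine signs have VC dimension $O(d)$, so (F3) proves the uniform convergence. Since $\mathcal T$ is nonexpansive,
$$\|\theta_t-\bar\theta_t\|\le ht\big(\|b_n-b\|+\sup\|G_n-G\|\big)\to0.$$

In (iii), the population loss is strictly convex and coercive, so $\bar\theta_t$ converges to its minimizer $\theta_*$. The convex functions $\mathcal L_n$ converge to this loss uniformly on compact sets. Hence, with probability tending to one, they have minimizers $\hat\theta\to\theta_*$ and satisfy the hypothesis of (F4). For $t\ge t_0$, nonexpansiveness gives
$$\|\theta_t-\bar\theta_t\|\le\|\theta_{t_0}-\hat\theta\|+\|\hat\theta-\theta_*\|+\|\bar\theta_{t_0}-\theta_*\|=2\|\bar\theta_{t_0}-\theta_*\|+o_P(1).$$
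Take $t_0$ large, and use (ii) for $t\le t_0$. ∎

*Proof of Theorem 4.1.* **Part (a).** Let $b$ be the projection of $b_n$ onto $\mathcal K$. Every point of $\mathcal K$ has $b_\parallel\ge m(1-\sigma\rho)>0$, and its angle with $\mu$ has sine at most $\sigma\rho$. By Lemma B.1(i), $\|\bar\theta_t\|\ge hb_\parallel$ and
$$\tan\vartheta_t\le\frac{\Lambda_t\sigma\rho}{\sqrt{1-\sigma^2\rho^2}}.$$
This is the inequality $\cos\vartheta_t/\sigma\ge g_t$. Now apply Lemma 3.1, Lemma B.2(i)–(ii) and (2).

Each rule below flips on a set that differs, with positive probability, from every half-space $\{\theta^\top u<0\}$. So Lemma B.2(iii) applies. The population iterates stay away from zero, so it suffices to compute population quantities.

**Part (b).** Flip on $\{e^\top z>q\}$, where $e=\sigma\rho\,\mu-\sqrt{1-\sigma^2\rho^2}\,\nu$. This set is $\{e^\top u>\sigma(\rho+q)\}$. Then $b=m(\mu-\sigma\rho e)$ and $\sin\vartheta_1=\sigma\rho$. By Lemma B.1(ii), the error is smallest at $t=1$, where it equals $\Phi(-g_1)$.

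**Part (c).** Let $w=\cos\omega\,\mu+\sin\omega\,\nu$, and flip on
$$S=\{w^\top u<0\}\cup\{\mu^\top u<0\}.$$
For small $\sigma$, continuity gives an $\omega\in(0,\pi/2)$ with $\Pr[S]=\epsilon$. The second set has probability $\Phi(-1/\sigma)$, which tends to zero with $\sigma$. Consequently $\cos\omega/\sigma\to q$, $w\to\nu$ and $\mathbb E[\mathbb 1_Sz]\to-\varphi(q)\nu$. The vector $b$ lies in the plane of $\mu$ and $\nu$, and equals $m\mu+2\sigma\varphi(q)\nu+o(\sigma)$.

It follows that $\cos^2\vartheta_1/\sigma^2=g_1^2+o(1)$. By $\Phi(-x)\sim\varphi(x)/x$, the population error $p_1$ at $t=1$ satisfies $p_1\sim\Phi(-g_1)$.

If $\vartheta_t\le\omega$, then $\bar\theta_t$ is a nonnegative combination of $\mu$ and $w$. All its errors therefore lie in $S$, and they have probability at least $p_1$ by Lemma B.1(ii). This case includes $t=1$ for small $\sigma$.

If $\vartheta_t>\omega$, then $w$ is a positive combination of $\mu$ and $\bar\theta_t$. So $\bar\theta_t$ errs on all of $\{w^\top u<0\le\mu^\top u\}\subset S$. This set has probability $\epsilon-\Phi(-1/\sigma)$, which exceeds $p_1$ for small $\sigma$.

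The best accuracy on $S$ is therefore $1-p_1/\epsilon$.

**Part (d).** Flip on $\{\mu^\top u>1+\sigma q\}$. Then $b=m(1-\sigma\rho)\mu$ is a negative multiple of $\mu$. Since $G$ is odd, Lemma B.1 applied to $-b$ shows that every $\bar\theta_t$ with $t\ge1$ is a negative multiple of $\mu$, of norm at least $h\|b\|$. It errs on the whole flipped set. ∎

*Proof of Proposition 5.1.* This is the rule of Lemma 3.1 with $e=-\mu$, so $b=(m+2\sigma\varphi(q))\mu$. By Lemma B.1, every $\bar\theta_t$ with $t\ge1$ is a positive multiple of $\mu$, of norm at least $h\|b\|$. As $r\ne0$, Lemma B.2(iii) applies. The accuracy thus converges uniformly to $\Pr[\mu^\top u>0\mid\mu^\top u\le r]$, which is the stated value. ∎

## C Proof for Theorem 4.2

By Lemma B.2(i)–(ii), it suffices to study $\bar\theta_t$. The flipped set is $\{-w^\top z>q\}$, so $b=m\mu+2\sigma\varphi(q)w$. Thus $b_\parallel\ge m$, $b_\perp\le2\sigma\varphi(q)$, and $\bar\theta_0\in Q$ with $c_0\le R$. Lemma B.1(i) gives
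$$\tan\vartheta_t\le\Lambda_t\Big(\sigma\rho+\frac{2R}{m\eta t}\Big).$$
With (2), this proves the lower bound on $\kappa_t$.

Next write $\bar\theta_t=\alpha_tw+\alpha'_t\mu$, with $\alpha_0=R$ and $\alpha'_0=0$. By (6), with $D_t=D(\bar\theta_t)$,
$$\alpha_{t+1}=(1-h\sigma^2D_t)\alpha_t+2h\sigma\varphi(q),\qquad \alpha'_{t+1}=(1-h\sigma^2D_t)\alpha'_t+h\big(m-A(\bar\theta_t)\big).$$
By (7), $A(\alpha w)<\mathbb E\operatorname{sign}(w^\top u)=m$ for all $\alpha\ge0$. If $\alpha_t,\alpha'_t\ge0$, then (8) gives $A(\bar\theta_t)<m+\alpha'_t/2$. Hence $\alpha_{t+1}>0$ and $\alpha'_{t+1}>(1-h\ell)\alpha'_t\ge0$. For every $t\ge1$, the direction of $\bar\theta_t$ therefore lies strictly between $w$ and $\mu$, and its error is below $\epsilon$.

Finally, the density of $w^\top u$ is at most $1/(\sigma\sqrt{2\pi})$. For $M>0$, the population loss thus satisfies
$$\mathcal L((R+M)w)\le\mathbb Ee^{-M|w^\top u|}\le\frac{0.8}{M\sigma}.$$
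Taking $M\sigma=(\sigma^2\eta t)^{1/3}$ in (F4) gives $\mathcal L(\bar\theta_t)\le1.3(\sigma^2\eta t)^{-1/3}$. A mislabeled point that is predicted correctly has loss at least $\log2$. So $\epsilon\kappa_t\log2\le\mathcal L(\bar\theta_t)$, which gives the upper bound. ∎

## D Proof for Theorem 4.3

From now on, let $\xi_i=\mu^\top z_i$ and $v_i=1+\sigma\xi_i$. Let $Z\in\mathbb R^{n\times(d-1)}$ have as rows $Z_i$ the components of the $z_i$ orthogonal to $\mu$. Write $\hat b=\mu^\top b_n=m+\sigma s^\top\xi/n$. Then
$$u_i^\top b_n=\hat b\,v_i+\frac{\sigma^2}{n}(ZZ^\top s)_i.\tag{9}$$

Let $\Xi(x)=\max_s(-s^\top x)$, where $s$ ranges over sign vectors with $\epsilon n$ negative entries. This function is convex and $\sqrt n$-Lipschitz. Since
$$-s^\top\xi\le2q\epsilon n+2\sum_i(\xi_i-q)_+-\sum_i\xi_i,$$
the identity in (5) gives $\mathbb E\,\Xi(\xi)\le2n\varphi(q)$. By (F1), with probability at least $1-e^{-\zeta}$, we have $\hat b\ge b_*$ for all $B$.

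Fix a set $S$ of $k\ge1$ indices, and put
$$p=k/n,\qquad L=\sqrt{2\log(e^2/p)},\qquad a=\mathbb 1_S/\sqrt k,\qquad w=Z^\top a.$$
The matrix $(I-aa^\top)Z$ is independent of $w$. Therefore
$$Zw=\|w\|^2a+\|w\|\,\xi',\qquad \xi'\sim\mathcal N(0,I-aa^\top).$$
Jensen's inequality gives $\mathbb E\,\Xi(\xi')\le2n\varphi(q)$. By (F1), each of the following fails with probability at most $e^{-kL^2/2}$:
$$a^\top\xi\ge-\sqrt kL,\qquad \|w\|\le\sqrt d+\sqrt kL,\qquad \Xi(\xi')\le2n\varphi(q)+\sqrt{nk}\,L.\tag{10}$$
Since $\binom nke^{-kL^2/2}\le e^{-k}$, a union bound gives (10) for all $S$ with $|S|\ge\zeta$. The total failure probability is at most $e^{-\zeta}+3\sum_{k\ge\zeta}e^{-k}\le6e^{-\zeta}$.

On this event, fix any $B$ and let $S$ be the set of all misclassified samples. If $k<\zeta$, we are done. Otherwise, average (9) over $S$ and use $s^\top a\ge-\sqrt k$:
$$0\ge\hat b(1-\sigma L)-\frac{\sigma^2}{n}\|w\|^2-\frac{\sigma^2}{n\sqrt k}\|w\|\big(2n\varphi(q)+\sqrt{nk}L\big).$$
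By (10), $\sigma^2\|w\|^2/n\le\lambda+2\sigma^2pL(\sqrt{d/k}+L)$. Put $J=2\varphi(q)+3\sqrt pL$. Then $J\le7$, because $\sqrt pL\le2$ on $(0,1]$. We obtain
$$\hat b(1-\sigma L)\le\lambda+J\sigma^2\big(\sqrt{d/k}+L\big).$$
We may replace $\hat b$ by $b_*$. If $\sigma L\le1$, this does not increase the left side, and otherwise the new left side is negative. Thus
$$\Gamma\le\sigma L(b_*+7\sigma)+J\sigma^2\sqrt{d/k}.\tag{11}$$
Either the first term is at least $(1-\delta)\Gamma$, or the second is at least $\delta\Gamma$. Since $p=e^{2-L^2/2}$, these two cases give the second and third terms of (3). ∎

## E Proof for Theorem 4.4

**Part (a).** Take $\zeta=\sqrt n$ and $\delta=1/2$. Since $\varphi(q)$ is bounded below, the hypothesis gives $\sigma=O(m)$, $\lambda\le m$ and $\Gamma\ge cm$ for some $c>0$ and large $n$. So $\Gamma/(b_*+7\sigma)$ is bounded below, and
$$\frac{\sigma^4d}{n\Gamma^2}=\frac{\sigma^2\lambda}{\Gamma^2}=O(\sigma).$$
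All three terms of (3) tend to zero.

**Part (b).** On $\mathbb R^n$, we use $\langle x,x'\rangle=x^\top x'/n$ and its norm $|\cdot|$. Let $C$ be the complement of $B$, and let $\Pi$ replace a vector by its averages on $B$ and on $C$. Denote the two averages of $v$ by $v_B$ and $v_C$, and put $V=v_B+v_C$. Write $\sigma^2ZZ^\top/n=\lambda I+E$.

By (F5), $\hat b=m-2\sigma\varphi(q)+o_P(\sigma)$. Together with (F2) and $\liminf\Psi>1$, this shows that, with probability tending to one,
$$\|E\|=o(\lambda),\quad |v-\mathbb 1|\le2\sigma,\quad v_B,v_C=1+O(\sigma),\quad |\hat b|=O(\sigma+\lambda),\quad v_B\hat b_+\le(1-c)\lambda.\tag{12}$$
Here and below, $c$ denotes positive constants. We work on this event. The gradient of $\mathcal L_n$ has Lipschitz constant at most $(|v|^2+\lambda+\|E\|)/4\le(1+\lambda)/2$, so (F4) applies.

Let $f_t=(\theta_t^\top u_i)_i$, $r_t=s-\psi(f_t)$, $a_t=\mu^\top\theta_t$ and $\tau=\lambda ht$. Then $|r_t|\le2$, and (1) becomes
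$$a_{t+1}=a_t+h\langle v,r_t\rangle,\qquad f_t=a_tv+h(\lambda I+E)\sum_{k<t}r_k.\tag{13}$$
Fix $M>1$. We treat $\tau>M$ and $\tau\le M$ separately.

**Late times.** By (12), there is $\theta\perp\mu$ with $\theta^\top u_i=s_i\log M$ for all $i$ and $\|\theta\|^2\le2\log^2M/\lambda$. For $\tau>M$, (F4) gives
$$\epsilon_0\log2\cdot\kappa(B;\theta_t)\le\mathcal L_n(\theta_t)\le\frac{1+\frac12\log^2M}{M}.\tag{14}$$

**Early times.** Let $\tau\le M$. All estimates below are uniform over these times, with constants that may depend on $M$. Let $-F_t$ and $H_t$ be the averages of $f_t$ on $B$ and on $C$. Put
$$X_t=H_t-F_t,\qquad \Delta_t=\max_{k\le t}|f_k-\Pi f_k|,\qquad a_t^*=\max_{k\le t}|a_k|.$$
We will show that $\Delta_t=o(\tau)$ and $F_t\ge c\tau$.

*Step 1: preliminary bounds.* By (13), $F_t=-a_tv_B+O(\tau)$ and $H_t=a_tv_C+O(\tau)$. Since $\mathcal L_n(\theta_t)\le\log2$ and $\log(1+e^{-x})\ge(-x)_+$, both are at least $-\log2/\epsilon_0$. Hence $a_t$, $F_t$ and $H_t$ are $O(1)$.

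As $\psi$ is $\frac12$-Lipschitz, $r_k$ is within $\Delta_k/2$ of the blockwise constant vector $s-\psi(\Pi f_k)$. Applying $I-\Pi$ to (13) therefore gives
$$\Delta_t\le2\sigma a^*_t+o(\tau)+\frac{\lambda h}2\sum_{k<t}\Delta_k.$$
By the discrete Gronwall inequality,
$$\Delta_t=O(\sigma a_t^*)+o(\tau).\tag{15}$$

*Step 2: the two averages.* Put $\chi_t=1-\psi(F_t)\ge c$. By the mean value theorem, $1-\psi(H_t)=\chi_t-\omega_tX_t$ with $\omega_t\in[c,1/2]$. The vector $s-\psi(\Pi f_t)$ equals $-\chi_t$ on $B$ and $\chi_t-\omega_tX_t$ on $C$. Using $\hat b=(1-\epsilon)v_C-\epsilon v_B$, we get
$$\begin{aligned}
\langle v,r_t\rangle&=\hat b\chi_t-(1-\epsilon)v_C\,\omega_tX_t+O(\Delta_t),\\
H_{t+1}-H_t&=h\big[v_C\langle v,r_t\rangle+\lambda(\chi_t-\omega_tX_t)+O(\lambda\Delta_t)+o(\lambda)\big],\\
F_{t+1}-F_t&=h\big[-v_B\langle v,r_t\rangle+\lambda\chi_t+O(\lambda\Delta_t)+o(\lambda)\big].
\end{aligned}\tag{16}$$
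With $K=\lambda+(1-\epsilon)v_CV$, subtraction yields
$$X_{t+1}=(1-hK\omega_t)X_t+hV\hat b\chi_t+O\big(h(1+\lambda)\Delta_t\big)+o(h\lambda).$$
For large $n$, we have $(1+\lambda)/2\le K\le2+\lambda$, and so $ch(1+\lambda)\le hK\omega_t\le1$.

Let $X^0_t$ solve the same linear recursion, with the same $\omega_t$ and $\chi_t$, without the error terms and with $X^0_0=0$. Summing the errors against the contraction gives
$$|X_t-X_t^0|=O(\Delta_t)+o(\tau),\qquad |X_t^0|=O(|\hat b|ht).\tag{17}$$
Since $X_t=Va_t+O(\tau)$, (12) and (17) imply $a_t^*=O((1+\sigma/\lambda)\tau+\Delta_t)$. Insert this in (15), and use $\sigma\to0$ and $\sigma^2/\lambda=n/d\to0$. The result is $\Delta_t=o(\tau)$. Then (17) gives $X_t=X_t^0+o(\tau)$.

*Step 3: the sign on $B$.* The terms $\langle v,r_t\rangle$ cancel in the increments of $v_BH_t+v_CF_t=VF_t+v_BX_t$. Summing (16), we find
$$VF_t=V\lambda h\sum_{k<t}\chi_k-v_BY_t+o(\tau),\qquad Y_t:=X_t^0+\lambda h\sum_{k<t}\omega_kX_k^0.$$
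If $\hat b\le0$, then every $X^0_k\le0$, and so $Y_t\le0$. If $\hat b>0$, then every $X^0_k\ge0$, and $\lambda\le K$ gives
$$Y_t\le X_t^0+Kh\sum_{k<t}\omega_kX_k^0=V\hat b\,h\sum_{k<t}\chi_k.$$
In both cases, by (12),
$$F_t\ge(\lambda-v_B\hat b_+)\,h\sum_{k<t}\chi_k-o(\tau)\ge c\tau.$$

A correctly predicted member of $B$ has a score at distance at least $F_t$ from its block average. Hence $\kappa(B;\theta_t)\le\Delta_t^2/(\epsilon F_t^2)=o(1)$, uniformly for $0<\tau\le M$. Combine this with (14) and let $M\to\infty$. ∎

## F Proof for Theorem 4.5

**Part (a).** Condition on $(u_1,s_1,u_2,s_2)$. We have $\|u_i\|^2/n=\lambda+o_P(1)$, $u_1^\top u_2/n=o_P(1)$ and $b^\top u_i=O_P(1)$. So, for $i=1,2$,
$$u_i^\top b_n=b^\top u_i+s_i\lambda+\frac1n\sum_{j\ge3}(s_ju_j-b)^\top u_i+o_P(1).$$
The pair of sums has independent centered summands. Its conditional covariance has entries
$$\frac{n-2}{n^2}\,u_i^\top(\sigma^2I+\mu\mu^\top-bb^\top)u_{i'}=\sigma^2\lambda\,\mathbb 1\{i=i'\}+o_P(1).$$
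The third absolute moments of the summands total $O_P(d^{3/2}/n^2)=o_P(1)$. By Lyapunov's theorem, the two sums are conditionally asymptotically independent $\mathcal N(0,\sigma^2\lambda)$ variables.

The indicators $\mathbb 1\{s_i=-1,\ u_i^\top b_n>0\}$ therefore have mean $\Pr[s=-1,\ b^\top u+\sigma\sqrt\lambda N>\lambda]+o(1)$ and pairwise covariance $o(1)$. Chebyshev's inequality proves the formula.

Dropping the event $s=-1$ from the error probability gives
$$\epsilon(1-\kappa)\le\Phi\Big(-\frac{x}{\sigma\sqrt{\|b\|^2+\lambda}}\Big)+o_P(1),\qquad x=b_\parallel-\lambda.$$
Let $\varrho=2\sigma\varphi(q)$ and $U=m^2-\varrho^2-(1+2m)\lambda$, so that $U\to m^2\sigma^2\Theta>0$. Once $U>0$, we have $\varrho<m$ and $\lambda<m-\varrho$, hence $x>0$. The condition $b\in\mathcal K$ reads $\|b\|^2+\lambda\le2mx-U$. Since $(mx-U)^2\ge0$,
$$\frac{x^2}{\|b\|^2+\lambda}\ge\frac{x^2}{2mx-U}\ge\frac U{m^2}.$$
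This proves the bound.

**Part (b).** Put $k_*=4\varphi(q)^2\sigma^4d/(m-\lambda)^2$. The hypotheses give $k_*\to\infty$, $k_*/n\to0$ and $k_*/n\ge c\sigma^4$.

For the upper bound, use the event of Appendix D with $\zeta=k_*$. Consider any $B$ that produces $k\ge k_*$ misclassified samples. By (3), $p=k/n\to0$ uniformly in $B$, so $J\to2\varphi(q)$. Since $p\ge c\sigma^4$, we also have $\sigma L\to0$. Then (11) becomes
$$m-\lambda-o(1)\le(2\varphi(q)+o(1))\,\sigma^2\sqrt{d/k},$$
which gives $k\le(1+o(1))k_*$.

For the lower bound, fix $\delta\in(0,1)$, and let $k=\lfloor(1-\delta)k_*\rfloor$ and $S=\{1,\dots,k\}$. Put $w=k^{-1/2}\sum_{i\in S}Z_i$ and $\hat w=w/\|w\|$. Let $B$ consist of $S$ and the $\epsilon n-k$ indices $j\notin S$ with largest $Z_j^\top\hat w$.

Given the rows in $S$, these projections are independent standard normals. They are also independent of the components orthogonal to $\hat w$. By (F5),
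$$Z^\top s=-\big(\sqrt k\|w\|+2n\varphi(q)+o_P(n)\big)\hat w+W,$$
where $W\sim\mathcal N(0,(n-k)(I-\hat w\hat w^\top))$ given the rows in $S$.

For $i\in S$, the vector $Z_i-w/\sqrt k$ is independent of $w$, so $Z_i^\top\hat w=\|w\|/\sqrt k+O_P(1)$. Moreover, $\|w\|^2/d\to1$, $d/k\to\infty$ and $Z_i^\top W=O_P(\sqrt{nd})$. Since $\sigma^2\sqrt{d/n}=\sigma\sqrt\lambda\to0$, (9) gives
$$u_i^\top b_n=m-\lambda-2\varphi(q)\sigma^2\sqrt{d/k}+o_P(1)=(m-\lambda)\big(1-(1-\delta)^{-1/2}\big)+o_P(1).$$
This is negative with probability tending to one. By exchangeability within $S$ and Markov's inequality, all but $o_P(k)$ members of $S\subset B$ are misclassified. Let $\delta\to0$ and divide by $\epsilon n$. ∎
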